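# Tracking Optimal Stratified Sampling on Non-Stationary Streams for Most Dyadic Window Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems such as InQuest answer aggregation queries by splitting a stream into tumbling windows, stratifying records by a cheap proxy score, and sending $N$ records per window to an expensive oracle. InQuest's analysis assumes that the stream is stationary. We study arbitrary streams of bounded values, for algorithms that send one batch of records to the oracle per window.

We measure the *excess* of $N$ times the mean squared error over that of a clairvoyant stratified sampler. For any prescribed window length, the excess can be constant. We therefore average it over $L$ power-of-two lengths, with $N$ polynomially large in $L$ and the number of strata, and with windows much longer than $N$. If the strata are given and have constant weights, the optimal average excess is $\Theta(1/L)$. If the clairvoyant sampler also picks the best $K\ge2$ strata in each window, it is $\Omega(1/\sqrt L)$ and $O(\sqrt{K/L}\log^2L)$. This lower bound holds for every estimator and uses scores of unbounded precision. With such scores, a stratified estimator that fixes its boundaries before each window, as InQuest does, can be nearly as inaccurate as uniform sampling at every length, even with a perfect proxy.

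## 1 Introduction

Analysts often want a running statistic of a video or text stream, but can afford to apply an accurate model to only a few records. For example, a harbor operator might submit the following query:

```sql
SELECT COUNT(has_ship(frame)) FROM harbor
TUMBLE(frame_idx, INTERVAL '131,072' FRAMES)
ORACLE LIMIT 1,000 USING proxy_ship(frame)
```

Russo et al. [1] proposed InQuest for such queries. It uses earlier windows to choose strata and to divide its budget among them. Its convergence theorems assume that each stratum's weight, standard deviation and predicate positive rate never change. Its experiments suggest that it also tolerates shifts and is insensitive to the window length.

In this work we ask how far the stationarity assumption can be removed. An adversary who knows the window length can make every window differ from its predecessor. However, work on selective prediction [2, 3, 4] shows that a bounded sequence cannot be unpredictable at all time scales. We therefore ask whether one stream can defeat a sampler at many window lengths.

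Sampling raises two difficulties. First, its loss is unbounded, because undersampling a stratum can cost arbitrarily much. Second, strata boundaries are real thresholds, which cannot be learned online in the worst case [5].

In summary, we prove the following for one-batch algorithms, values in $[0,1]$, and $L$ power-of-two window lengths. The rates assume that $L$ is large, $N\ge KL^7$, and each window has at least $LN$ records.

1. **Given strata.** If the strata have constant weights, a simple allocation rule has average excess $O(1/L)$, however the means and variances change. This is optimal (Theorem 1).
2. **Optimal strata.** A sampler that inspects the current window's scores has average excess $O(\sqrt{K/L}\log^2L)$ on every stream, against the best strata and allocation for each window (Theorem 2).
3. **A lower bound.** With real-valued scores, every one-batch algorithm has average excess $\Omega(1/\sqrt L)$ on some stream, already for $K=2$ (Theorem 3).
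4. **A limit of InQuest's design.** With real-valued scores, a stratified estimator whose boundaries come from earlier windows can have excess $1/4-o(1)$ at every length (Proposition 1).

On a stream of $n$ records, $L$ can be of order $\log n$. For fixed $K$, the optimal average excess against the best strata is then $(\log n)^{-1/2+o(1)}$.

## 2 Overview and Query Semantics

We first describe the target setting and then define our measure of error.

### 2.1 Overview

**Target setting.** Record $i$ has a proxy score $x_i\in\mathbb R$ and a value $y_i\in[0,1]$, which only the oracle reveals. Ties in score are broken by arrival order. The stream is arbitrary but fixed in advance.

For each window $W$ we estimate the mean value $\mu_W$. This covers `AVG` without a predicate. It also covers `SUM` and `COUNT` with a predicate, by giving rejected records the value zero. Our upper bounds do not cover `AVG` with a predicate.

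**One-batch algorithms.** An algorithm selects at most $N$ records of $W$ before seeing any of their values. It may use all scores up to the end of $W$ and all earlier oracle answers. It then outputs any estimate. InQuest is of this form. Our lower bounds do not apply to algorithms that use several oracle rounds within a window.

### 2.2 Query Formalism

Fix powers of two $b_1>\dots>b_L\ge2$, and let the stream length $n$ be a multiple of $b_1$. The windows of length $b$ are $(0,b],(b,2b],\dots$. Each length is a separate run of the algorithm, and runs share no oracle answers.

For a set of records $B$ divided into strata, let $w_k(B)$ be the fraction in stratum $k$ and $\sigma_k(B)$ the standard deviation of their values. Put

$$G(B)=\sum_k w_k(B)\,\sigma_k(B)\le\tfrac12 .$$

The optimal allocation with perfect information has mean squared error (MSE) $G(B)^2/N$, ignoring rounding and finite-population corrections [6]. This is Proposition 2 of [1] without a predicate.

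We write $G_{\rm fix}$ when the strata are given. We write $G_{\rm opt}$ for the minimum over all partitions of the score axis into at most $K$ intervals. For either benchmark, the excess at length $b$ is

$$\mathrm{Exc}(b)=\frac bn\sum_{W:\,|W|=b}\Big(N\,\mathbb E(\hat\mu_W-\mu_W)^2-G(W)^2\Big)_+ .$$

## 3 Algorithm Description and Query Processing

We describe two unbiased algorithms: Decay for given strata and Ladder for optimal strata. We give the intuition first and then the formal descriptions.

### 3.1 Background and Algorithm Intuition

A stratum that looks constant may suddenly become variable. InQuest guards against this with a fixed share of *defensive* samples. Decay instead remembers past variability and forgets it at a polynomial rate. The rate is slow enough to limit the cost of a surprise and fast enough to limit waste.

Ladder must also learn boundaries. It picks a random record, the *anchor*, and takes one slice of the stream just before the anchor at each time scale. These slices are the rounds of a learning problem. When a window closes, the coarser slices lie in the past and the finer slices lie inside the window. The scores of all rounds are therefore known, so a small finite set of boundaries suffices.

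Ladder runs several learners on these rounds. Learners with a looser tolerance fail less often, and they supply defensive samples for the stricter ones.

### 3.2 Decay Algorithm

Suppose stratum $k$ has weight $w_k>0$ in every window. Let $\gamma=(K/N)^{1/4}$ and $m=\lceil\gamma^{-3}\rceil$. If $\gamma>1/6$, Decay samples uniformly. Otherwise it sets $\hat\sigma_{0k}=1/2$ and processes window $t$ as follows.

> **Algorithm 1 (Decay).**
> 1. Set $\hat s_{tk}=\gamma+\max_{1\le r\le\min(t,\gamma^{-3})}\hat\sigma_{t-r,k}\,r^{-2/5}$.
> 2. From stratum $k$, draw $m$ defensive samples and $\lceil(1-3\gamma)N\,w_k\hat s_{tk}/\sum_{k'}w_{k'}\hat s_{tk'}\rceil$ dynamic samples, uniformly with replacement.
> 3. Output the stratified mean. Let $\hat\sigma_{tk}$ be the sample standard deviation of the defensive samples.

At most $N$ samples are drawn, since $Km\le2\gamma N$ and $K\le\gamma N$. The allocation is fixed before the window starts, so reservoirs holding $N$ records suffice. Decay does not need to know $n$ or $L$.

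### 3.3 Ladder Algorithm

**Setting parameters.** Let $\varepsilon=2^{-H}$ be the least power of two that is at least $\sqrt{K/L}\log_2L$. If $\varepsilon>1/4$, Ladder samples uniformly. Otherwise let $N_1=L^6$ and $N_2=N-N_1$, and split each window into $1/\varepsilon$ equal consecutive *slices*. Ladder knows the list of lengths, stores past scores, and holds the current window until it closes.

**Plans.** A *plan* $e$ partitions the score axis into $K$ possibly empty intervals of the form $(c,c']$. It gives interval $k$ an intensity $s_k\in\{\varepsilon,2\varepsilon,\dots,1\}$. We write $s_e$ for the resulting step function. The loss and regret of $e$ on a set $B$ are

$$\Lambda_B(e)=\frac12\sum_kw_k(B)\Big(\frac{\sigma_k(B)^2}{s_k}+s_k\Big),\qquad \rho_B(e)=\Lambda_B(e)-\Lambda_B^*,$$

where $\Lambda^*_B$ is the minimum loss over all plans. The *flat* plan has one nonempty interval, with intensity $1/2$.

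**Rounds.** Group the lengths into $H$ *chains* according to $\ell\bmod H$. Fix a chain and an anchor $\omega$. Let $W_1\supset W_2\supset\cdots$ be the windows of the chain that contain $\omega$, and let $C_r$ be the slice of $W_r$ that contains $\omega$. Successive lengths in a chain differ by a factor of at least $2^H$, so $C_r\supseteq W_{r+1}$.

Let $B_r$ be the slice of $W_r$ immediately before $C_r$. If there is none, round $r$ is *idle*.

Let $Q=\lceil K/\varepsilon^2\rceil$. From each $B_r$, take every $\lceil|B_r|/Q\rceil$-th score in sorted order. These scores and $-\infty$ form a grid. Let $\mathcal E(\omega)$ be the set of plans whose $K-1$ boundaries lie in the grid.

**Learners.** For $0\le j\le H$ let $\tau_j=2^j\varepsilon$. For $j<H$, learner $j$ uses the losses

$$u^j_r(e)=\min\{1,(\rho_{B_r}(e)/\tau_j-2)_+\},$$

with $u_r^j=0$ in idle rounds. It runs the fixed-share algorithm [7], defined as follows. The prior on sequences $(e_1,e_2,\dots)$ draws $e_1$ uniformly from $\mathcal E(\omega)$. Each later term is redrawn uniformly with probability $1/L$ and otherwise repeats. We reweight this prior by $\exp(-\sum_{r'<r}u^j_{r'}(e_{r'}))$ and let $p^j_r$ be the marginal law of $e_r$.

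Ladder uses an estimate $\hat p_r^j$, obtained by computing each $\rho_{B_{r'}}$ from the defensive samples in $B_{r'}$. Finally, $\hat p^H_r$ is the point mass on the flat plan.

> **Algorithm 2 (Ladder), on a window $W$ whose length is the $r$-th in its chain.**
> 1. For each slice $B$ except the last, draw $\omega$ uniformly from the next slice, so that $B_r=B$. For $i\in B$, set $s_i=\sum_{j=0}^H\lambda_j\,\mathbb E_{e\sim\hat p_r^j}\,s_e(x_i)$, where $\lambda_j=2^{-j-1}$ for $j<H$ and $\lambda_H=2^{-H}$. On the last slice, set $s_i=1/2$.
> 2. Sort $W$ by slice and then by score. Lay its records along $[0,1]$ with lengths proportional to $s_i$. Cut $[0,1]$ into $N_2$ equal cells, and select the record at an independent uniform point of each cell.
> 3. Send these records to the oracle, together with $N_1$ independent uniform defensive samples from $W$.
> 4. Output $\hat\mu_W=\frac S{N_2}\sum y_i/s_i$, summed over the selections in step 2. Here $S$ is the mean of $s_i$ over $W$.

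Step 1 uses only available information. For $r'<r$, the slice $B_{r'}$ is a union of earlier windows of length $|W|$. For $r'\ge r$, it lies inside $W$ and only its scores are used.

## 4 Theoretical Analysis

We first state the bounds for given strata and for optimal strata. We prove the upper bounds in Section 4.4 and the lower bounds in Section 5.

### 4.1 Notation and Preliminaries

**Notation.** In estimates, $C$ and $c$ denote positive absolute constants. We use the following fact twice. If $0\le S\le1$, $D\ge0$ and $(A+S)/2\le G+D$, then

$$SA\le S(2G-S)+2SD\le G^2+2D.\tag{1}$$

**Cited results.** We use three standard results.

- The sample standard deviation of $m\ge2$ i.i.d. values in $[0,1]$ satisfies $\Pr(|\hat\sigma-\sigma|>\gamma)\le2e^{-(m-1)\gamma^2/2}$ [8].
- Over a class of sets of VC dimension $d$, the expected largest error of the empirical measure of $m$ i.i.d. samples is at most $C\sqrt{d/m}$ [9].
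- Suppose $\alpha$ has density $h^{-1}\cos^2(\pi\alpha/2h)$ on $[-h,h]$, and a regular experiment has Fisher information at most $I$ about $\alpha$. The van Trees inequality [10] says that every estimator of $\alpha$ has Bayes MSE at least $1/(I+\pi^2/h^2)$.

### 4.2 The Excess for Given Strata Is Summable

**Theorem 1.** *Suppose $K$ strata are given and their weights are the same in every window. Let Decay use budget $N_\ell$ at length $b_\ell$. Then on every such stream,*

$$\sum_{\ell=1}^L\mathrm{Exc}_{\rm fix}(b_\ell)\le C+C\sum_{\ell=1}^L(K/N_\ell)^{1/4}.$$

*Conversely, for every length $b$ and every one-batch algorithm with budget $N$, some such stream with $K=2$ has $\mathrm{Exc}_{\rm fix}(b)\ge\frac1{32}-\frac3{\sqrt N}-\frac N{2b}$.*

At a fixed sampling rate, with $N_\ell\propto b_\ell$ and $N_L\ge K$, the upper bound is an absolute constant. Thus only $O(1/\delta)$ of the lengths can have excess above $\delta$, however long the stream is.

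### 4.3 The Excess for Optimal Strata Has Exponent One Half

**Theorem 2.** *Let $L\ge2$ and $L^7\le N\le b_L$. On every stream, Ladder is unbiased and*

$$\frac1L\sum_{\ell}\mathrm{Exc}_{\rm opt}(b_\ell)\le C\sqrt{K/L}\,\log^2L.$$

**Theorem 3.** *Let $K\ge2$. For any one-batch algorithms with budget $N$, one for each length, there is a stream with real scores and binary values on which*

$$\frac1L\sum_\ell\mathrm{Exc}_{\rm opt}(b_\ell)\ge\frac3{128\sqrt L}-\frac{3L}{\sqrt N}-\frac N{2b_L}.$$

*This remains true if the positive part is removed from the definition of the excess.*

Theorem 3 holds for every multiple $n$ of $b_1$, so running the query for longer does not help. The next result shows what happens when the boundaries ignore the current window.

**Proposition 1.** *Let $K\ge2$. Suppose an algorithm fixes $K$ score intervals before each window, samples each nonempty stratum uniformly and independently, and outputs the stratified mean. There is a random stream, on which one real threshold determines all values, such that at every length $b$,*

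$$\mathbb E\,\mathrm{Exc}_{\rm opt}(b)\ge\tfrac14-2N/b-K4^{-N}.$$

**Precision.** Theorem 3 and Proposition 1 use scores whose precision grows with $n$. For algorithms that only compare scores, the scores can be replaced by their ranks. We do not claim these two bounds for scores from a small fixed set, and the finite-class results of [4] suggest that faster rates hold there.

### 4.4 Understanding Decay and Ladder

#### 4.4.1 Proof of Theorem 1

We first analyze the rule when past standard deviations are known.

**Lemma 1.** *Fix a stratum. For each length, let $\sigma_t$ be its standard deviation in window $t$, with $\sigma_0=1/2$. Let $s_t=\max_{1\le r\le t}\sigma_{t-r}r^{-2/5}$ and $c_t=(\sigma_t-s_t)^2/s_t$. Then $\sum_\ell b_\ell\sum_tc_t\le Cn$.*

*Proof.* We define an energy that is summable over scales and charge the costs $c_t$ to it.

**Step 1: a potential.** Let $\eta=1/8$, and for $z>0$ define the energy $E_z(\sigma)=z^{\eta-2}(\sigma-z)^2$. Concavity gives

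$$1-x^\eta\ge\eta(1-x)=\tfrac\eta2(x-1)^2+\tfrac\eta2(1-x^2).$$

Hence, for any finite family whose mean square is at most $z^2$,

$$\sum E_z(\sigma)\le16\sum(z^\eta-\sigma^\eta).\tag{2}$$

A *block* is a set of positions $(q2^k,(q+1)2^k]$ with $q\in\mathbb Z$ and $2^k\ge b_L$. If a block $B$ lies within the stream, let $\sigma(B)$ be the stratum's standard deviation in $B$. Otherwise let $\sigma(B)=1/2$. Because the weights are constant, $\sigma(B)^2$ is at least the mean of $\sigma^2$ over the two halves of $B$.

Write $B^+$ for the parent of $B$, and let $\phi=\sigma^{\eta/2}$. Define

$$d_k=2^k\sum_{|B|=2^k}\big(\sigma(B^+)^\eta-\sigma(B)^\eta\big),\qquad T_k=2^k\sum_{\substack{B,B'\text{ adjacent}\\|B|=|B'|=2^k}}\big(\phi(B)-\phi(B')\big)^2 .$$

Each $d_k$ is nonnegative, and telescoping at each position gives $\sum_kd_k\le n$. Since $(\sigma^{\eta/2}-z^{\eta/2})^2\le E_z(\sigma)$, inequality (2) gives

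$$2^k\sum_{|B|=2^k}(\phi(B)-\phi(B^+))^2\le16d_k.$$

Now compare adjacent blocks through their parents, using $(x+y+y')^2\le\frac32x^2+6y^2+6y'^2$. Each adjacent pair of distinct parents arises once, so $T_k\le\frac34T_{k+1}+192d_k$. Since $T_k=0$ for large $k$, we get $\sum_kT_k\le Cn$.

**Step 2: the total energy.** Fix a length $b=2^i$ and an integer $j\ge0$. For adjacent blocks $B,B'$ of length $2^{j+1}b$, put $z^2=(\sigma(B)^2+\sigma(B')^2)/2$. Define

$$F_{i,j}=b\sum_{B,B':\,z>0}\ \sum_{\text{windows }t\text{ in }B\cup B'}E_z(\sigma_t),$$

where windows outside the stream are included. We have

$$z^\eta-\tfrac12\big(\sigma(B)^\eta+\sigma(B')^\eta\big)\le C(\phi(B)-\phi(B'))^2 .$$

To see this, scale the larger standard deviation to 1. The left side is then bounded, and it vanishes to second order when the two are equal.

Combining this with (2) gives $F_{i,j}\le C(T_{i+j+1}+d_i+\dots+d_{i+j})$. Therefore

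$$\sum_iF_{i,j}\le C(j+1)n.\tag{3}$$

**Step 3: the energy of a spike.** Let $\kappa=2^{1/5}$. Suppose a set contains one window with $\sigma=a$ and $q$ windows with $\sigma\le a'$, where $0<a'\le a/\kappa$. Then for every $z>0$,

$$\sum E_z(\sigma)\ge c\,a'^{\,\eta}\min\{q,(a/a')^2\}.\tag{4}$$

If $z\ge\sqrt\kappa\,a'$, each of the $q$ windows contributes at least $ca'^{\,\eta}$. Otherwise $z\le a/\sqrt\kappa$, and the single window contributes at least $ca'^{\,\eta-2}a^2$.

**Step 4: charging.** Fix a length. For each $t$, fix an $r$ that attains the maximum in $s_t$. We charge the costs to sets of windows, each with an index $j$.

*(a) Suppose $\sigma_t\le\kappa s_t$ and $r=1$.* Then $c_t\le s_t=\sigma_{t-1}$. Charge $c_t$ to $\{t-1,t\}$, with $j=0$. If $z\le2s_t$, the energy of this set is at least $(2s_t)^{\eta-2}(\sigma_t-s_t)^2/2$. Otherwise it is at least $z^\eta/4\ge s_t/4$. In both cases $c_t$ is at most $C$ times the energy.

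*(b) Suppose $\sigma_t\le\kappa s_t$ and $r\ge2$.* Group these windows by their source $u=t-r$ and by $j=\lfloor\log_2r\rfloor$. Charge each group's cost to the group together with $u$.

Put $a=\sigma_u$ and $a'=\kappa a2^{-2j/5}\le a/\kappa$. The group has $q\le2^j$ members, each with $\sigma_t\le a'$ and $c_t\le s_t\le a'$. By (4), the energy is at least $ca'^{\,\eta}q2^{-j/5}$. The ratio of cost to energy is therefore at most $Ca'^{\,7/8}2^{j/5}\le C2^{-3j/20}$.

*(c) Suppose $\sigma_t>\kappa s_t$.* Let $j\ge0$ be the largest integer with $2^{9j/10}\le\sigma_t/(\kappa s_t)$. Then $c_t\le\sigma_t^2/s_t\le C\sigma_t2^{9j/10}$. For $1\le r'\le\min(t,2^j)$,

$$\sigma_{t-r'}\le s_t2^{2j/5}\le a':=\sigma_t2^{-j/2}/\kappa .$$

Since $a'<1/2=\sigma_0$, this forces $t>2^j$.

Split the windows into consecutive runs of $2^j$. Within a run, the display shows that the windows of type (c) with index $j$ have standard deviations increasing by factors of at least $\kappa$. Their total cost is thus at most $C\sigma_t2^{9j/10}$, where $t$ is the last of them. Charge it to $\{t-2^j,\dots,t\}$. By (4), this set has energy at least $c\sigma_t2^{15j/16}$, so the ratio is at most $C2^{-3j/80}$.

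For each $j$, a window belongs to at most six charged sets. Each set spans at most $2^{j+1}$ windows, so it lies in a pair $B\cup B'$ from Step 2. That pair has $z>0$, because the set contains a window with $\sigma>0$. Hence $b\sum_tc_t\le C\sum_j2^{-3j/80}F_{i,j}$, and (3) completes the proof. ∎

We now prove the upper bound in Theorem 1. If $\gamma>1/6$, the excess is at most $1/4\le2\gamma$.

Otherwise fix a stratum and a window. With probability $1-O(\gamma^2)$, all of the at most $\gamma^{-3}$ estimates used in $\hat s_t$ are accurate to within $\gamma$. In that case $s_t\le\hat s_t\le s_t+2\gamma$, since the terms with $r>\gamma^{-3}$ are below $\gamma$.

The function $s\mapsto(\sigma_t-s)^2/s$ has derivative at most 1. It is also at most $1/\gamma$ on $[\gamma,1]$, where $\hat s_t$ always lies. Thus $\mathbb E[(\sigma_t-\hat s_t)^2/\hat s_t]\le c_t+C\gamma$.

Let $S=\sum_kw_k\hat s_{tk}$ and $A=\sum_kw_k\sigma_{tk}^2/\hat s_{tk}$. Given the past, the estimate is unbiased with variance at most $SA/((1-3\gamma)N)$. Also,

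$$\frac{A+S}2=G_{\rm fix}+\sum_kw_k\frac{(\sigma_{tk}-\hat s_{tk})^2}{2\hat s_{tk}}.$$

By (1), the window's excess is at most $2\sum_kw_kc_{tk}+C\gamma$. Averaging over windows, summing over lengths and applying Lemma 1 gives the bound. ∎

#### 4.4.2 Proof of Theorem 2

If $\varepsilon>1/4$, uniform sampling satisfies the bound. We therefore assume $\varepsilon\le1/4$. Then $K\le L$, $2\le H\le\log_2L$, and $|\mathcal E(\omega)|\le M$ for some $M$ with $\log M=O(K\log L)$.

The loss $\Lambda_B(e)$ is the minimum of

$$\operatorname*{avg}_{i\in B}\ \frac12\Big(\frac{(y_i-m(x_i))^2}{s_e(x_i)}+s_e(x_i)\Big)\tag{5}$$

over $[0,1]$-valued functions $m$ that are constant on the intervals of $e$. Let $m_e$ be a minimizer. Since it is a minimum of averages, $\Lambda_B(e)$ is at least its own average over any partition of $B$ into equal parts. The same holds for $\Lambda^*_B$.

The flat plan gives $\Lambda^*_B\le1/2$. Rounding each $\sigma_k$ up to a positive multiple of $\varepsilon$ gives $\Lambda_B^*\le G_{\rm opt}(B)+\varepsilon/2$.

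Call a plan *bad for learner $j$* on $B$ if $\rho_B(e)>3\tau_j$. We first show that bad plans are rare.

**Lemma 2.** *Fix a chain and $j<H$, and let $\omega$ be uniform over the stream. Counting idle rounds as zero,*

$$\mathbb E\sum_rp_r^j(\text{bad on }B_r)\le CK\log L/\tau_j .$$

*Proof.* Write $\tau=\tau_j$. We build a comparison sequence by walking down $W_1\supseteq C_1\supseteq W_2\supseteq\cdots$. Start with an optimal plan for $W_1$. Whenever the held plan has regret above $\tau$ on the current set, replace it with an optimal plan for that set.

Given the current set, the next set is uniform among equal parts of it. So the held plan's loss does not increase in expectation. It starts at most $1/2$, stays nonnegative, and drops by more than $\tau$ at each replacement. The number $Z$ of replacements therefore satisfies $\mathbb EZ\le1/(2\tau)$.

Let $e_r^*$ be the plan held after processing $W_r$. It is determined by $W_r$. Given $W_r$, each slice is at least as likely to be $C_r$ as to be $B_r$. Hence

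$$\sum_r\Pr\big(\rho_{B_r}(e_r^*)>\tau\big)\le\sum_r\Pr\big(\rho_{C_r}(e_r^*)>\tau\big)\le\mathbb EZ .$$

Round each boundary of $e_r^*$ down to the grid, obtaining $\tilde e_r\in\mathcal E(\omega)$. At most a fraction $K/Q\le\varepsilon^2$ of $B_r$ changes interval, and each term of (5) lies in $[0,1/\varepsilon]$. The loss therefore rises by at most $\varepsilon\le\tau$. It follows that $\mathbb E\sum_ru_r^j(\tilde e_r)\le\mathbb EZ$.

The sequence $(\tilde e_r)$ changes at most $Z$ times, so its prior probability is at least $\exp(-1)(LM)^{-Z-1}$. Since $\exp(-u)\le1-u/2$ on $[0,1]$, round $r$ multiplies the total weight of all sequences by at most $1-\frac12\mathbb E_{p_r^j}u_r^j$. Comparing the total weight with the weight of $(\tilde e_r)$ gives

$$\sum_r\mathbb E_{p_r^j}u_r^j\le2\Big(\sum_ru_r^j(\tilde e_r)+(Z+1)\ln(LM)+1\Big).$$

Bad plans have $u_r^j=1$, so taking expectations proves the lemma. ∎

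Next we show that the mixture limits the cost of bad plans.

**Lemma 3.** *Let $B$ be a slice other than the last, and let $f_j=\hat p_r^j(\text{bad on }B)$. There is a function $m$ of the score, with values in $[0,1]$ and total variation at most $K$, such that*

$$\operatorname*{avg}_{i\in B}\frac12\Big(\frac{(y_i-m(x_i))^2}{s_i}+s_i\Big)\le\Lambda_B^*+D_B,\qquad D_B:=3H\varepsilon+112\sum_{j<H}2^jf_j .$$

*Proof.* Draw $(j,e)$ with probability $\lambda_j\hat p_r^j(e)$. Let $P$ be the probability that $e$ is not bad for learner $j$. Since $f_H=0$, we have $P>0$. Let $m$, $\bar s$ and $\bar\rho$ be the means of $m_e$, $s_e$ and $\rho_B(e)$ conditional on this event. Then

$$P\bar s\le s\le\bar s+1-P,\qquad\bar\rho\le3,\qquad P\bar\rho\le3\sum_j\lambda_j\tau_j\le3H\varepsilon .$$

The function $(y-m)^2/s$ is jointly convex in $(m,s)$. The left side of the claim is thus at most

$$\frac{\Lambda_B^*+\bar\rho}P+\frac{1-P}2\le\Lambda_B^*+P\bar\rho+7\Big(\frac1P-1\Big).$$

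Let $j^*$ be the first index with $f_{j^*}\le1/2$. If $j^*=0$, then $P\ge1/4$, so $1/P-1\le4\sum_j\lambda_jf_j$. If $j^*\ge1$, then $1/P\le2^{j^*+2}\le16\cdot2^{j^*-1}f_{j^*-1}$. In both cases $1/P-1\le16\sum_{j<H}2^jf_j$. ∎

**Estimating the losses.** Fix $\omega$ and a past slice $B_{r'}$. Let $\Delta_{r'}$ be the largest error of its defensive samples in estimating the mean of $y^a\mathbf 1[x\in I]$, over intervals $I$ and $a\in\{0,1,2\}$. These functions are mixtures of indicators of rectangles. Applying the VC bound in each window of $B_{r'}$ and averaging gives $\mathbb E\Delta_{r'}\le C/\sqrt{N_1}$.

By (5), every plan's loss is estimated to within $3K\Delta_{r'}/\varepsilon$. Every $u_{r'}^j(e)$ is then estimated to within $6K\Delta_{r'}/\varepsilon^2$. Let $\xi$ be the sum of these bounds over $r'<r$. Then $\hat p_r^j\ge\exp(-2\xi)\,p_r^j$ pointwise, so

$$f_j\le p_r^j(\text{bad})+2\xi,\qquad\mathbb E\xi\le\frac{CKL}{\varepsilon^2L^3}\le C\varepsilon^2.\tag{6}$$

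**From loss to variance.** Fix a window and condition on its intensities. Take $m$ from Lemma 3 on each slice. On the last slice take $m=1/2$ and $D_B=1/2$. Let $A$ be the mean of $(y_i-m(x_i))^2/s_i$ over $W$.

View $y$, $m$ and $s$ as step functions on $[0,1]$, laid out as in Algorithm 2. The function $g=Sy/s$ integrates to $\mu_W$, so the estimate is unbiased. Moreover, $N_2\operatorname{Var}\hat\mu_W=\|g-\Pi g\|_2^2$, where $\Pi$ averages within cells.

Split $g=S(y-m)/s+Sm/s$. The first term has squared norm $SA\le1/\varepsilon$. On each of the $1/\varepsilon$ slices, $m$ and $s$ have total variation at most $K$, and $s\ge\varepsilon$. The second term therefore has total variation at most $3K/\varepsilon^3$. Thus

$$\sqrt{N_2\operatorname{Var}\hat\mu_W}\le\sqrt{SA}+\frac{3K}{\varepsilon^3\sqrt{N_2}} .$$

Since $N_2\ge L^{9/2}\ge K^2/\varepsilon^9$, this gives $N_2\operatorname{Var}\hat\mu_W\le SA+C\varepsilon$.

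Averaging over slices gives $(A+S)/2\le G_{\rm opt}(W)+\varepsilon/2+\operatorname{avg}_BD_B$. By (1) and $N/N_2\le1+2\varepsilon$, the window's excess is at most $C(\varepsilon+\mathbb E\operatorname{avg}_BD_B)$.

**Summing over lengths.** The last slices contribute $\varepsilon/2$ to $\operatorname{avg}_BD_B$. For the other slices, averaging over windows, slices and anchors is the same as drawing $\omega$ uniformly from the stream and counting idle rounds as zero. We apply (6) and Lemma 2 to each of the $H$ chains:

$$\sum_\ell\mathrm{Exc}_{\rm opt}(b_\ell)\le CLH\varepsilon+CH\sum_{j<H}2^j\,\frac{K\log L}{2^j\varepsilon}=CLH\varepsilon+\frac{CH^2K\log L}{\varepsilon}.$$

Dividing by $L$ and substituting $\varepsilon$ proves Theorem 2. ∎

## 5 Adversarial Streams

We now prove the lower bounds. We first construct a stream in which windows of every length carry a small hidden risk of extra variance. We then bound the error of any algorithm on it. Finally, we treat boundaries that are fixed in advance.

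### 5.1 Stream Construction

Assume $\sqrt N>4L$, since Theorem 3 is trivial otherwise. Independently *mark* each window of each length with probability $\delta=1/(4L)$. A record is *active* if its index is odd or it lies in a marked window.

**Scores.** Odd records have score 2. For even records we maintain an open interval $(\mathit{lo},\mathit{hi})$, initially $(0,1)$.

- An even record receives the midpoint as its score, and $\mathit{lo}$ moves up to that score.
- After a marked window $W$ ends, $\mathit{lo}$ returns to its value at the start of $W$, and $\mathit{hi}$ becomes the least score in $W$. Windows that end together are processed from shortest to longest.

By induction, while a window is open the interval stays inside the one with which that window began. The following invariant then holds. Even records in marked windows that have been processed have scores at least $\mathit{hi}$, and all other even records so far have scores at most $\mathit{lo}$. Indeed, a reset for $W$ puts all of $W$ on the upper side and leaves earlier records on the side they occupied when $W$ began.

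Thus one threshold separates the active records from the inactive ones over the whole stream. Yet the scores up to the end of $W$ do not depend on the mark of $W$.

**Values.** Let $U_W$ be the even records of $W$ that lie in no marked window other than $W$, and let $V_W=W\setminus U_W$. The records of $V_W$ are active. The records of $U_W$ are active exactly when $W$ is marked.

Let $h^2=1/(L\sqrt N)$, so that $Lh<1/2$. For each window, draw $\alpha_W$ and $\beta_W$ independently from the density in Section 4.1. Inactive records have value 0. Active records have independent Bernoulli values with means

$$\frac12+\sum_{W\ni i}\big(\alpha_W\mathbf 1[i\in V_W]+\beta_W\mathbf 1[i\in U_W]\big).$$

### 5.2 Proof of Theorem 3

Fix a window $W$ of length $b$. Condition on the algorithm's random seed, on the marks and perturbations of all other windows, and on all values before $W$. The mark of $W$, $\alpha_W$ and $\beta_W$ are independent of this information.

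This information determines $U_W$, $V_W$ and the sample. Let $u=|U_W|/b$ and $v=1-u$. Suppose the sample contains $n_U$ records of $U_W$ and $n_V$ records of $V_W$. Put $u'=u-n_U/b$ and $v'=v-n_V/b$.

**The algorithm's error.** Reveal the mark $\chi\in\{0,1\}$ of $W$ after the sample is chosen. This can only help the estimator. Given the sampled values and the perturbations, the expectation of $\mu_W$ is a known quantity plus $v'\alpha_W+\chi u'\beta_W$.

The two perturbations affect disjoint sets of records, so they remain independent under the posterior. Each sampled active value has Fisher information at most $I=(1/4-L^2h^2)^{-1}$. The van Trees and Cauchy–Schwarz inequalities give

$$\mathbb E(\hat\mu_W-\mu_W)^2\ge\frac{v'^2}{In_V+\pi^2/h^2}+\frac{\delta u'^2}{In_U+\pi^2/h^2}\ge\frac{(v'+\sqrt\delta\,u')^2}{IN+2\pi^2/h^2}.$$

The last numerator is at most 1 and at least $(v+\sqrt\delta\,u)^2-2N/b$. Since $I\ge4$,

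$$\frac N{IN+2\pi^2/h^2}\ge\frac14-L^2h^2-\frac{\pi^2}{8h^2N}\ge\frac14-\frac{3L}{\sqrt N}.$$

Writing $\zeta=3L/\sqrt N+N/(2b)$, we obtain

$$N\,\mathbb E(\hat\mu_W-\mu_W)^2\ge\tfrac14(v+\sqrt\delta\,u)^2-\zeta .$$

**The benchmark.** Splitting at the separating threshold gives $G_{\rm opt}(W)\le(v+\chi u)/2$. Hence

$$\mathbb E\,G_{\rm opt}(W)^2\le\tfrac14\big(v^2+2\delta uv+\delta u^2\big).$$

The difference between the two bounds is $\frac12uv(\sqrt\delta-\delta)-\zeta$. In words, a risk of probability $\delta$ costs the benchmark order $\delta$, but costs the algorithm order $\sqrt\delta$.

Finally, remove the conditioning. We have $v\ge1/2$, $\mathbb Eu=\frac12(1-\delta)^{L-1}\ge3/8$, and $\sqrt\delta-\delta\ge1/(4\sqrt L)$. Every window of every length therefore has expected signed excess at least $3/(128\sqrt L)-\zeta$. Some realization of the stream attains at least the expected average over windows and lengths. ∎

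**The converse in Theorem 1.** Apply this argument with the single length $b$, so that $L=1$ and $\delta=1/4$. Take the odd and even records as the given strata. Then $u=v=1/2$ and $G_{\rm fix}(W)\le(v+\chi u)/2$. The expected excess is at least $\frac12\cdot\frac14\cdot\frac14-\zeta=\frac1{32}-\zeta$. ∎

### 5.3 Proof of Proposition 1

Maintain an open interval, initially $(0,1)$. Before each record, replace the interval by a uniformly random half, and give the record the midpoint as its score. Odd records have value 0 and move the lower endpoint to their score. Even records have value 1 and move the upper endpoint to their score. One threshold determines all values, so $G_{\rm opt}=0$ in every window.

We may assume $b>8N$. A boundary fixed before the window survives each halving with probability at most $1/2$. With probability at least $1-K4^{-N}$, no boundary lies in the interval after $2N$ records. The remaining $b-2N$ records then fall in one stratum.

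That stratum has at least $(b-2N)/2$ records of each value, so its weight and standard deviation satisfy $w^2\sigma^2\ge\frac14(1-2N/b)^2$. It receives at most $N$ samples. Even without replacement,

$$N\operatorname{Var}\hat\mu_W\ge\frac14\Big(1-\frac{2N}b\Big)^2\Big(1-\frac N{b-2N}\Big)\ge\frac14-\frac{2N}b .$$

Multiplying by $1-K4^{-N}$ gives the claim. ∎

## 6 Related Work

We first discuss adaptive sampling, then selective prediction, and finally the techniques that we borrow.

**Adaptive stratified sampling.** InQuest [1] extends the batch system ABae [11] to streams. Its analysis, like that of Carpentier and Munos [12], assumes strata whose variances do not change. Borsos et al. [13] and Dai et al. [14] allow arbitrary sequences, but compete with the best fixed design in hindsight. In contrast, our benchmarks change in every window, and $G_{\rm opt}$ also chooses its strata.

**Selective prediction.** The idea of averaging over dyadic scales with a monotone potential comes from Drucker [2] and Qiao and Valiant [3]. The closest work is [4]. For a finite class $\mathcal L$ with bounded, fully observed losses, it obtains excess risk $O((\log\log|\mathcal L|+\log\log n)/\log n)$. It also obtains $O(1/\log n)$ for Bregman losses under a self-concordance condition, and shows that a class of VC dimension one can be unlearnable in its model.

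The sampling loss is unbounded, and it fails that condition near zero variance. Theorem 1 nevertheless attains the rate $1/L$. Theorem 2 handles an infinite class by using the current window's scores, and Theorem 3 shows that the exponent then drops to one half.

**Techniques.** Reducing a class to finitely many hypotheses by looking at unlabeled points comes from transductive online learning [15]. Hiding a threshold in nested intervals goes back to Littlestone [5], and Ben-Eliezer and Yogev [16] used it against samplers. Ladder's learners use fixed share [7], its mixture builds on defensive sampling [17], and (5) is Huber's concomitant-scale objective [18].

## 7 Conclusion

We bounded the cost of removing stationarity from one-batch stratified sampling on bounded streams. For large enough budgets and windows, the excess averaged over $L$ dyadic lengths is $\Theta(1/L)$ for given strata of constant weight. It is $L^{-1/2+o(1)}$ against the best $K$ strata on real scores, for fixed $K\ge2$. A factor of $\sqrt K\log^2L$ remains between Theorems 2 and 3, and upper bounds for `AVG` with a predicate remain open. The results are asymptotic, and we have not evaluated the algorithms experimentally.
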